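# The Exact Trade-off Between Features and Sample Size in Mixtures of Discrete Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample of $n$ individuals is drawn from $k$ unknown product distributions on $K$ discrete features, and we wish to group the individuals by distribution. If one feature carries $J$ nats about a balanced partition, Fano's inequality demands about $n\ln k/J$ features. We prove that this bound is exact as $k\to\infty$, over any alphabet and for every prior that treats the populations symmetrically and keeps their frequencies close. The transition is all-or-nothing. With slightly more features and individuals, almost every individual can be placed correctly; with slightly fewer, almost none can. We also determine the error rate well above the threshold, for $k=n^{o(1)}$ and with no symmetry or closeness assumption. There the minimax error of clustering has the same exponent as that of classifying from a labeled sample of nearly the same size.

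## 1. Introduction

Genetic data often describe few individuals by very many markers, each of which says little about ancestry. Zhou (2008) considered two populations of $N$ individuals each, with binary features whose frequencies differ by $\gamma$ in mean square. She showed that $K=\Omega(\ln N/\gamma)$ and $KN=\Omega(\ln N\log\log N/\gamma^2)$ suffice to recover the partition, so that features can substitute for individuals. We ask for the exact rate of substitution, with many populations and with features of unequal quality.

**Statistical Model:** Let $\mathcal X$ be a finite alphabet. A *table* is a tuple $(P_1,\dots,P_k)$ of distributions on $\mathcal X$, where $k\ge2$, and a *prior* is a distribution over tables. Each feature $j\in[K]$ independently receives a table $(P_1^j,\dots,P_k^j)$ from a prior. Given the tables and a labeling $z\in[k]^n$, the entries $X_i^j\sim P^j_{z_i}$ are independent. We observe only the matrix $X$, whose columns are $X^1,\dots,X^K$. The loss $d(y,z)$ of a labeling $y$ is its Hamming distance from $z$, minimized over permutations of the labels. All parameters, including the alphabet and the priors, may vary with $n$.

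First let $n=kN$, let $z$ be uniform among the *balanced* labelings, which use each label $N$ times, and let all features have the same prior $\pi$. Call $\pi$ *exchangeable* if it is invariant under permuting the populations. Call it *$\eta$-close* if almost surely $P_a(x)\le e^\eta P_b(x)$ for all $a,b,x$. Define
$$J(N)=I(z;X^1),\qquad K^*=\frac{n\ln k}{J(N)},$$
and write $J(t)=J(\lfloor t\rfloor)$. The labeling has about $n\ln k$ nats of entropy, and $K$ features supply at most $KJ(N)$. Our main theorem says that essentially none of this supply is wasted.

**Theorem 1.** *Fix $\varepsilon\in(0,1/2)$. Suppose that $k\to\infty$ and $\ln(kK)=o(N)$, and that $\pi$ is exchangeable and $\eta$-close with $\eta\to0$.*

*(a) If $KJ((1-\varepsilon)N)\ge(1+\varepsilon)\,n\ln k$, then some estimator has $\mathbf E\,d(\hat z,z)=o(n)$.*

*(b) If $KJ((1+\varepsilon)N)\le(1-\varepsilon)\,n\ln k$, then every estimator has $\mathbf E\,d(\hat z,z)=(1-o(1))\,n$.*

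The prior may involve unknown ancestral frequencies, rare symbols, large alphabets and any proportion of useless features. The number of populations may grow arbitrarily slowly or almost linearly in $n$. If small relative changes in $N$ cause small relative changes in $J$, the threshold is simply $K\sim K^*$.

For example, take binary features. With a fixed probability $\phi$, a feature has frequencies $(1\pm\sqrt F)/2$ with independent signs across populations, where $F\to0$. Otherwise all its frequencies equal $1/2$. Then $\gamma=\phi F/2$, and Appendix B gives
$$K^*\sim\begin{cases}\ln k/\gamma&\text{if }\phi=1,\ N\gamma\to\infty,\\ \ln k/(N\gamma^2)&\text{if }\phi=1,\ N\gamma\to0,\\ \phi\ln k/(N\gamma^2)&\text{if }N\gamma\to0,\ kN^2\gamma^2\to\infty.\end{cases}$$
The first two lines mirror Zhou's two conditions, now with exact constants. The third shows that $\gamma$ does not determine the threshold.

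Our second theorem gives the error rate when the signal is much larger than $\ln k$. It allows bounded $k$, strong features and unequal populations. Let $\mathcal M$ be any nonempty set of priors, and let each feature use an unknown member of $\mathcal M$. A single prior gives a Bayesian model, and a set of point masses gives worst-case frequencies. Fix sizes $N_1,\dots,N_k$ with sum $n$ and minimum $N$. Define
$$\mathrm{Risk}=\inf_{\hat z}\ \sup_{\pi_1,\dots,\pi_K\in\mathcal M}\ \sup_z\ \mathbf E\,d(\hat z,z)/n,$$
where $z$ ranges over labelings in which each population $a$ has size within $\varepsilon N_a$ of $N_a$.

We compare this with supervised classification. Observe one feature on $\lfloor tN_c\rfloor$ labeled members of each population $c$, and then on one further member of population $a$. Let $\mathcal P_a(t)$ be the closed convex hull of the resulting laws as the prior ranges over $\mathcal M$. Set
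$$C(t)=\min_{a\ne b}\ \min_{P\in\mathcal P_a(t),\,Q\in\mathcal P_b(t)}\mathrm{Ch}(P,Q),\qquad \mathrm{Ch}(P,Q)=\min_\mu\max\{D(\mu\|P),D(\mu\|Q)\}.$$
Here $\mathrm{Ch}$ is the Chernoff information, and $C$ is nondecreasing by data processing. If $K\to\infty$ and $\ln k=o(KC(t))$, the minimax error of classifying the further individual is $e^{-(1+o(1))KC(t)}$ (Lemmas 12 and 13).

**Theorem 2.** *Fix $\varepsilon\in(0,1/4)$ and $B>0$. If $n,K\to\infty$ and $\ln(n/N)=o(\min\{KC(1-2\varepsilon),\ln n\})$, then*
$$e^{-(1+o(1))KC(1+\varepsilon)}\ \le\ \mathrm{Risk}\ \le\ e^{-(1-o(1))KC(1-2\varepsilon)}+n^{-B}.$$

In particular, the expected number of misplaced individuals tends to zero if $KC(1-2\varepsilon)\ge(1+\varepsilon)\ln n$. It tends to infinity if $KC(1+\varepsilon)\le(1-\varepsilon)\ln n$.

Both theorems are information-theoretic, as is Zhou's result on the maximum cut. The estimators know $\pi$ or $\mathcal M$, though not the tables, and we make no claim of efficiency.

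### 1.1 Related Work

Efficient algorithms for small samples and few populations were given by Chaudhuri et al. (2007), Blum et al. (2009), and Giraud and Verzelen (2019).

The work closest to Theorem 1 concerns Gaussian mixtures. Lesieur et al. (2016) predicted the threshold by the replica method in the proportional regime, and Banks et al. (2018) located the detection threshold within a constant factor. Even et al. (2024) found the clustering threshold up to constants, with evidence that polynomial time cannot reach it. Romanov et al. (2022) related the learning of exponentially many Gaussians to channel capacity. Wang and Hu (2026) found an information threshold for matching objects across several views. All-or-nothing transitions in other models appear in Reeves et al. (2019) and Niles-Weed and Zadik (2020). From that literature we borrow the use of a posterior sample and the principle of relating its overlap to mutual information. Theorem 7 establishes such a relation with no parametric form for the features.

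Sharp exponents as in Theorem 2 are known for two Gaussians (Ndaoud, 2022) and for isotropic Gaussian mixtures (Chen and Yang, 2026). The latter result allows $k=o(\log n)$ at the scale of exact recovery. Both use efficient algorithms. Dreveton et al. (2024) and Lyu and Gu (2025) attain the exponent for known components in some non-Gaussian models, when the parameters can be estimated accurately.

The proof of Theorem 2 draws on several earlier ideas:

- agreement between independent views (Blum and Mitchell, 1998; Balcan and Blum, 2010);
- running a learner on many labelings and validating the results (Hopkins et al., 2024);
- tests between convex sets of distributions (Goldenshluger et al., 2015);
- leave-one-out refinement (Gao et al., 2017).

## 2. Preliminaries and Definitions

For a distribution $q$, write $\|f\|_q^2=\sum_xq(x)f(x)^2$. If $p$ and $r$ agree with $q$ up to factors $1+o(1)$, uniformly in $x$, Taylor expansion gives
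$$D(p\|r)=(\tfrac12+o(1))\,\|(p-r)/q\|_q^2.\tag{1}$$
For $p,r$ supported within the support of $q$, the variational inequality $\mathbf E_p\ln(r/q)\le D(p\|r)+\ln\mathbf E_r(r/q)$ gives
$$D(p\|q)\le2D(p\|r)+\|r/q-1\|_q^2.\tag{2}$$
We also use Hoeffding's (1963) inequality: the mean of $v$ variables in $[0,M]$, independent or sampled without replacement, deviates from its expectation by $t$ or more with probability at most $2e^{-2vt^2/M^2}$.

Through Section 5 we work under the hypotheses of Theorem 1 and write $\Lambda=n\ln k$. Stirling's formula gives $H(z)=\Lambda-o(\Lambda)$. Let $\tau^j$ be the histogram of column $j$. It is independent of $z$, because all balanced labelings have the same population sizes. Given $\tau^j$ alone, the column is a uniformly random arrangement of its symbols.

**Definition 3 (Exposure).** Fix $\alpha\in(0,1/4]$ and let $m=\lfloor(1-\alpha)n\rfloor$. Give each column its own uniformly random order of the individuals, independently of everything else. The *exposure* first reveals all orders and histograms. Then, for $j=1,\dots,K$, it reveals the first $m$ entries of column $j$ in that column's order, one entry per *step*.

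For $R\subset[n]$, let $q^{j,R}$ be the empirical distribution of column $j$ outside $R$. Let $p_a^{j,R}$ be the law of $X_i^j$ given $(z,\tau^j,X_R^j)$, for any $i\notin R$ with $z_i=a$. If there is no such $i$, set $p_a^{j,R}=q^{j,R}$. Define
$$v_a^{j,R}=\frac{p_a^{j,R}}{q^{j,R}}-1\in L^2(q^{j,R}),\qquad A=\frac Kn\,I(z;X^1_{[m]}\mid\tau^1).$$

At the step that reveals $X_i^j$ after $X_R^j$, we abbreviate $q^{j,R},p^{j,R}_{z_i},v^{j,R}_{z_i}$ to $q,p,v$. By the chain rule,
$$nA=\mathbf E\sum_{\text{steps}}D(p\|q).\tag{3}$$
Thus $A$ is the information per individual, added up one column at a time.

**Proposition 4.** *We have $\sum_{i\notin R}v^{j,R}_{z_i}=0$ and $\|v_a^{j,R}\|_\infty\le\rho$, where $\rho=e^{2\eta}-1=o(1)$.*

**Proof.** The conditioning determines the histogram outside $R$. Hence the conditional laws of the entries outside $R$ average to $q^{j,R}$, which is the first claim. Swapping two entries outside $R$ preserves the conditioning and changes the probability of the column by a factor of at most $e^{2\eta}$. So any two of these laws are within that factor of each other, and therefore of their average. ∎

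**Definition 5 (Signatures).** Draw $R_1,\dots,R_K$ independently of each other and of everything else. The size of $R_j$ is uniform on $\{0,\dots,m-1\}$, and $R_j$ is uniform given its size. In the direct sum of the spaces $L^2(q^{j,R_j})$, define
$$W_a=\big(v_a^{j,R_j}\big)_{j\le K},\qquad V_i=\big(\mathbf 1\{i\notin R_j\}\,v_{z_i}^{j,R_j}\big)_{j\le K}.$$
For another balanced labeling $z'$, we write $v',W'_a,V'_i$ for the same objects computed from $(z',X)$.

Proposition 4 gives $\sum_iV_i=0$. Each step picks a uniformly random unrevealed individual. Hence any random array $f$ independent of the orders and the sets $R_j$ satisfies
$$\mathbf E\sum_{\text{steps}}f(j,R,i)=\mathbf E\sum_jw_j\sum_{i\notin R_j}f(j,R_j,i),\qquad w_j=\frac m{n-|R_j|}\in\Big[\frac12,\frac1\alpha\Big].\tag{4}$$

## 3. The Approach

We let a helper disclose some of the labels, and we measure what $X$ says about the others.

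**Definition 6 (Hints).** A *hint* is a random set $U\subset[n]$, with any joint distribution with $(z,X)$. It discloses $Y=(U,z_{[n]\setminus U})$. It is *cheap* if $I(z;Y\mid X)=o(\Lambda)$.

For a balanced labeling $z'$, a *$z'$-pair* $(i,i')$ consists of a uniform individual $i$ and a uniform member $i'$ of its $z'$-class. The *overlap* of a hint is
$$\omega=\Pr[\,i,i'\in U,\ z_i=z_{i'}\,],$$
where $(i,i')$ is a $z'$-pair and $z'$ is a conditionally independent copy of $z$ given $(X,Y)$.

**Theorem 7.** *Suppose $A\le2\ln k$. There is a constant $c_\alpha$, depending only on $\alpha$, such that uniformly over hints*
$$I(z;X\mid Y)\ \ge\ A\,\mathbf E|U|-(c_\alpha\sqrt\omega+o(1))\,\Lambda.$$

### 3.1 Key Idea

Features are redundant only to the extent that an entry can be predicted from the other columns. We show that the signatures of different populations are nearly orthogonal. Predicting an individual's entries is therefore possible only if the posterior locates a constant fraction of its population. This is the content of Theorem 7.

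If the overlap is not small, a posterior sample lets us disclose many more labels at negligible cost. After boundedly many rounds, we reach a cheap hint for which each undisclosed individual contributes the full $A$ nats. If $A>\ln k$, this is more than its label can hold, so almost nobody remains undisclosed. If $A<\ln k$, the disclosed labels would need more information than the features supply, so almost everybody remains undisclosed.

### 3.2 The Information in a Partly Revealed Column

**Lemma 8.** *The function $J$ is nondecreasing, and*
$$(1-o(1))\,KJ((1-2\alpha)N)\le nA\le KJ(N).$$
*If $2\alpha\le\varepsilon$, then also $KJ(N)\le nA+(4\alpha/\varepsilon+o(1))\,KJ((1+\varepsilon)N)$.*

**Proof.** Consider one feature and disjoint sets $S,S'$ of individuals with fixed labels. Condition on the entries in $S'$ and on the histogram of $S$. Let $L(S\mid S')$ be the expected divergence of the conditional law of the entries in $S$ from the uniform law on arrangements of that histogram. This depends only on the population counts in $S$ and $S'$, and $J(N)=L([n]\mid\emptyset)$.

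By convexity of $D$, enlarging $S'$ cannot decrease $L$. Also, for disjoint sets,
$$L(S_1\cup S_2\mid S')\ge L(S_1\mid S')+L(S_2\mid S'\cup S_1).\tag{5}$$
To see this, apply the chain rule to the histogram of $S_1$, then to the entries in $S_1$, then to those in $S_2$. The first term is nonnegative. The second is at least $L(S_1\mid S')$ by convexity, and the third equals $L(S_2\mid S'\cup S_1)$. In particular, $L$ is nondecreasing in both sets, so $J$ is nondecreasing.

Let $R=[m]$ and $\bar R=[n]\setminus R$. The chain rule and (5) give
$$\mathbf E\,L(R\mid\emptyset)\le nA/K=J(N)-\mathbf E\,L(\bar R\mid R),$$
with expectations over $z$. Since $\ln k=o(N)$, with probability $1-o(1)$ every population has at most $2\alpha N$ members in $\bar R$. This proves the first display of the lemma.

A balanced sample with $\lfloor(1+\varepsilon)N\rfloor$ members per population contains one balanced set with $N$ per population and $\lfloor\varepsilon/2\alpha\rfloor\ge\varepsilon/4\alpha$ further disjoint ones with $\lfloor2\alpha N\rfloor$ per population. On the event above, (5) and monotonicity thus give $L(\bar R\mid R)\le(4\alpha/\varepsilon)J((1+\varepsilon)N)$. Off that event, $L(\bar R\mid R)\le J(N)$. ∎

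## 4. Proof Techniques for Concentration

Assume $A\le2\ln k$ throughout this section. Given $z$, the pairs $(X^j,R_j)$ are independent. By exchangeability, their law is invariant under every permutation of the individuals that maps populations onto populations. Hence $\mathbf E[\langle V_i,V_{i'}\rangle\mid z]$ depends only on whether $i=i'$ and whether $z_i=z_{i'}$. Let $\kappa$ be its value for two distinct members of one population.

**Lemma 9.** *For large $n$,*
$$\alpha A\le\mathbf E\|V_i\|^2\le5A,\qquad \alpha^2A/3-o(1)\le\kappa\le5A,\qquad \mathbf E\|W_a\|^2\le10A/\alpha+o(1).$$

**Proof.** The first claim follows from (1), (3) and (4). Let $r_j$ count the members of population $a$ outside $R_j$. The three quantities equal $\mathbf E\sum_j b_j\|v_a^{j,R_j}\|^2$, with
$$b_j=\frac{r_j}N,\qquad b_j=\frac{r_j(r_j-1)}{N(N-1)},\qquad b_j=1$$
respectively. Columns with $r_j<\alpha N/2$ contribute at most $Ke^{-\Omega(N)}=o(1)$ to each. Comparing the coefficients $b_j$ gives the remaining claims. ∎

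The next lemma holds even if $z'$ is chosen after seeing all the data.

**Lemma 10.** *Let $z'$ be any random balanced labeling, and let $(i,i')$ be a $z'$-pair. Then, uniformly in the choice of $z'$,*
$$\mathbf E\,\big|\langle V_i,V_{i'}\rangle-\kappa\,\mathbf 1\{z_i=z_{i'}\}\big|=o(\ln k).$$

**Proof.** For fixed $s,t\in[n]$, put $Z_{st}=\langle V_s,V_t\rangle-\mathbf E[\langle V_s,V_t\rangle\mid z]$. Given $z$, this is a sum of independent centered terms bounded by $2\rho^2$. Their variances total at most $\rho^2\,\mathbf E\|V_s\|^2\le10\rho^2\ln k$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we get $\mathbf Ee^{|Z_{st}|/\rho}\le2k^{10}$.

Conditionally on everything else, a $z'$-pair takes each value with probability at most $1/(nN)=k/n^2$. By Jensen's inequality,
$$\mathbf E|Z_{ii'}|\le\rho\ln\Big(\frac k{n^2}\sum_{s,t}\mathbf Ee^{|Z_{st}|/\rho}\Big)\le\rho\ln(2k^{11})=o(\ln k).$$

It remains to compare the means. Since $\sum_tV_t=0$, the mean for members of different populations has absolute value at most $5AN/(n-N)=o(1)$. The event $i=i'$ has probability $1/N$ and contributes at most $5A/N$. ∎

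**Proof of Theorem 7.** Run the exposure, and let $x$ denote the entry revealed at a step. Let $S_i$ be the sum of $\ln(p(x)/q(x))$ over the steps that reveal an entry of individual $i$. We bound $\mathbf E\sum_{i\in U}S_i$ in two ways.

*From below.* Given $z$, the variable $S_i$ is a sum of $K$ independent terms. Its mean is $A$, by (3) and symmetry. Its variance is at most $3A$, because $\mathbf E_p\ln^2(p/q)=(2+o(1))D(p\|q)$. Thus, however $U$ depends on the data,
$$\mathbf E\sum_{i\in U}S_i\ge A\,\mathbf E|U|-n\sqrt{3A}=A\,\mathbf E|U|-o(\Lambda).\tag{6}$$

*From above.* Let $\mathcal F$ be what has been revealed before a step, so that $p$ is the law of $x$ given $(\mathcal F,z)$. Let $\tilde p$ be the law of $x$ given $(\mathcal F,z,U)$, and put
$$\tilde r=\mathbf E[\tilde p\mid\mathcal F,Y],\qquad r=\mathbf E[p\mid\mathcal F,Y].$$
Then $\tilde r$ is the law of $x$ given $(\mathcal F,Y)$. Convexity and the chain rule give
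$$\mathbf E\sum_{\text{steps}}D(\tilde r\|r)\le\mathbf E\sum_{\text{steps}}D(\tilde p\|p)\le I(X;U\mid z)\le n\ln2,$$
$$\mathbf E\sum_{\text{steps}}D(\tilde p\|\tilde r)\le I(z;X\mid Y).$$

Both $q$ and $\mathbf 1\{i\in U\}$ are determined by $(\mathcal F,Y)$. Moreover,
$$\mathbf E\Big[\ln\frac{p(x)}{q(x)}\,\Big|\,\mathcal F,Y\Big]\le\mathbf E[D(\tilde p\|q)\mid\mathcal F,Y]=\mathbf E[D(\tilde p\|\tilde r)\mid\mathcal F,Y]+D(\tilde r\|q).$$
By (2), $D(\tilde r\|q)\le2D(\tilde r\|r)+\|\mathbf E[v\mid\mathcal F,Y]\|_q^2$. Summing over the steps,
$$\mathbf E\sum_{i\in U}S_i\le I(z;X\mid Y)+2n\ln2+\Delta,\qquad \Delta=\mathbf E\sum_{\text{steps}}\mathbf 1\{i\in U\}\,\|\mathbf E[v\mid\mathcal F,Y]\|_q^2.\tag{7}$$

Conditioning on all of $X$ as well can only increase $\Delta$. With $z'$ as in Definition 6, the squared norm then becomes the conditional expectation of $\langle v,v'\rangle_q$. Apply (4), group the individuals by their $z'$-label, and use Cauchy–Schwarz:
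$$\Delta\le\mathbf E\sum_{\text{steps}}\mathbf 1\{i\in U\}\langle v,v'\rangle_q\le\frac1\alpha\Big(\mathbf E\sum_c\Big\|\sum_{i\in U:\,z'_i=c}V_i\Big\|^2\Big)^{1/2}\Big(\mathbf E\sum_c\|W'_c\|^2\Big)^{1/2}.$$
The first expectation on the right equals $kN^2\,\mathbf E[\mathbf 1\{i,i'\in U\}\langle V_i,V_{i'}\rangle]$ for a $z'$-pair. By Lemma 10, this is $kN^2(\kappa\omega+o(\ln k))$. Since $(z',X)$ has the law of $(z,X)$, Lemma 9 bounds the second expectation by $k(20\ln k/\alpha+o(1))$. As $\kappa\le10\ln k$, we obtain $\Delta\le(c_\alpha\sqrt\omega+o(1))\Lambda$. Combining this with (6) and (7) proves the theorem. ∎

## 5. Proof of Theorem 1

**Lemma 11.** *Suppose $A\le2\ln k$ and fix $\delta>0$. For every cheap hint $U_0$ there is a hint $U\subset U_0$ with*
$$H(z\mid X)\le(\ln k-A)\,\mathbf E|U|+(c_\alpha\sqrt\delta+o(1))\,\Lambda.\tag{8}$$

**Proof.** Start from $U=U_0$. If its overlap exceeds $\delta$, draw $z'$ as in Definition 6. Let $n_{ac}$ count the $i\in U$ with $z_i=a$ and $z'_i=c$. For each $c$, choose an $a$ that maximizes $n_{ac}$, and remove those $n_{ac}$ individuals from $U$. The expected number removed is
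$$\mathbf E\sum_c\max_an_{ac}\ge\frac1N\,\mathbf E\sum_{a,c}n_{ac}^2=\omega n>\delta n.$$
The new disclosure is determined by $Y$, $z'$, the new set and the $k$ chosen labels. Since $I(z;z'\mid X,Y)=0$, the cost $I(z;Y\mid X)$ grows by at most $n\ln2+k\ln k=o(\Lambda)$.

After at most $1/\delta$ rounds, we have a cheap hint with $\omega\le\delta$. Now write
$$H(z\mid X)=I(z;Y\mid X)+H(z\mid Y)-I(z;X\mid Y),$$
and apply $H(z\mid Y)\le\mathbf E|U|\ln k$ and Theorem 7. ∎

**Proof of Theorem 1(b).** Suppose that along a subsequence some estimator has $\mathbf E\,d(\hat z,z)\le(1-c)n$, with $c>0$ fixed. Let $U_0$ be the set it misplaces under a best permutation. This hint is cheap: given $\hat z$, its disclosure is specified by a set and a permutation.

Take $\alpha\le\varepsilon/2$. Lemma 8 gives $A\le(1-\varepsilon)\ln k$. The columns are independent given $z$, so Lemma 8 also gives
$$H(z\mid X)\ge H(z)-KJ(N)\ge(\ln k-A)\,n-(4\alpha/\varepsilon+o(1))\,\Lambda.$$
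Compare this with (8), in which $\mathbf E|U|\le(1-c)n$. We get $c\varepsilon\le4\alpha/\varepsilon+c_\alpha\sqrt\delta$. Choosing $\alpha$ and then $\delta$ small gives a contradiction. ∎

**Proof of Theorem 1(a).** Take $\alpha=\varepsilon/2$. By Lemma 8, all the features together have $A\ge(1+\varepsilon-o(1))\ln k$. Each contributes $O(\rho^2)$ to $A$. We may therefore keep two disjoint batches $X^{\rm I},X^{\rm II}$ whose values of $A$ are
$$A_{\rm I}=(1+\varepsilon/3)\ln k+o(1),\qquad A_{\rm II}=(\varepsilon/3)\ln k+o(1).$$
Apply Lemma 11 to the first batch with $U_0=[n]$. The first term in (8) is nonpositive and $\delta$ is arbitrary, so $H(z\mid X^{\rm I})=o(\Lambda)$.

The second batch turns small entropy into small loss. Our estimator $z'$ is a sample from the posterior given both batches. Expose the second batch, and let $r=\mathbf E[p\mid\mathcal F,X^{\rm I}]$. The chain rule gives
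$$\mathbf E\sum_{\text{steps}}D(p\|r)\le H(z\mid X^{\rm I})=o(\Lambda).$$
The same bound holds with $z'$ in place of $z$ and with the same $r$, since $r$ depends only on the data and the orders. By (1) and the triangle inequality, $\mathbf E\sum_{\text{steps}}\|v-v'\|_q^2=o(\Lambda)$. Then (4) shows that the signatures of the second batch satisfy
$$\frac1n\sum_i\mathbf E\|V_i-V'_i\|^2=o(\ln k).$$

For a $z'$-pair, both $i$ and $i'$ are uniform. So Cauchy–Schwarz and Lemma 9 give $\mathbf E\langle V_i,V_{i'}\rangle=\mathbf E\langle V'_i,V'_{i'}\rangle+o(\ln k)$. Apply Lemma 10 to each side, with $z'$ playing the true labeling on the right:
$$\kappa\Pr[z_i=z_{i'}]=\kappa+o(\ln k).$$
Since $\kappa=\Omega(\ln k)$, this probability tends to $1$.

Let $(n_{ac})$ be the contingency table of $z$ and $z'$. As in Lemma 11, we get $\mathbf E\sum_c\max_an_{ac}=n-o(n)$. The $z'$-classes with a strict majority label have distinct majority labels, so $d(z',z)\le2(n-\sum_c\max_an_{ac})$. Hence $\mathbf E\,d(z',z)=o(n)$. ∎

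## 6. Cross-Validated Partitions

We now turn to Theorem 2, so $z$ and the priors $\pi_j\in\mathcal M$ are fixed and unknown. Two facts about testing are proved in Appendix A.

**Lemma 12.** *Let $\sigma\in(0,1/5)$ and $0<c<(1-2\sigma)C(t)$. For all $a\ne b$ there are $s_{ab}=1-s_{ba}\in[\sigma,1-\sigma]$ and real functions $\varphi_{ab}=-\varphi_{ba}$ such that*
$$\mathbf E_Pe^{s_{ab}\varphi_{ab}}\le e^{-c}\qquad\text{for all }P\in\mathcal P_a(t).$$

**Lemma 13.** *If $K\to\infty$ and $K\,\mathrm{Ch}(P,Q)\to\infty$, where $P,Q$ may vary with $K$, then*
$$\sum\min(P^{\otimes K},Q^{\otimes K})\ge e^{-(1+o(1))K\,\mathrm{Ch}(P,Q)}.$$

Fix $\sigma\in(0,1/5)$ and put $\ell=\min\{KC(1-2\varepsilon),\,2B\ln n\}$. By hypothesis, $\ell\to\infty$ and $k\le n/N=e^{o(\ell)}$. Apply Lemma 12 with $t=1-2\varepsilon$ and $c=(1-3\sigma)\ell/K$.

Suppose we have $m_a=\lfloor(1-2\varepsilon)N_a\rfloor$ training individuals with each label $a$, and a new individual. For $S\subset[K]$, let $\mathrm{score}^S_{ab}$ be the sum of $\varphi_{ab}$ over the features in $S$. If the training labels are correct and the new individual comes from $a$, independence of the columns gives
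$$\mathbf E\exp(s_{ab}\,\mathrm{score}^S_{ab})\le e^{-c|S|}.\tag{9}$$
The *$S$-classifier* outputs the $a$ with $\mathrm{score}^S_{ab}<0$ for all $b\ne a$, or $1$ if there is none. By (9), its error probability is at most $ke^{-c|S|}$.

**Definition 14.** Let $R$ contain each individual independently with probability $u=1-\varepsilon/2$, listed in uniformly random order. A labeling $y$ is *adequate* on $R$ if it uses each label $a$ at least $m_a$ times there. In that case we train on the first $m_a$ members of $R$ labeled $a$.

Given $\delta\in(0,1/2)$, call $y$ *consistent* with $S$ if, with probability at least $1/2$ over $R$, it is adequate and the $S$-classifier disagrees with $y$ on at most $\delta n$ individuals outside $R$.

**Lemma 15.** *Let $S_1,\dots,S_g$ be disjoint, with $g=\lceil4/\varepsilon\rceil$, and put*
$$\Gamma=\delta n\ln(ek/\delta)+\sqrt n\ln n+k^2\ln(n+1)+\ln4.$$
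*With probability at least $1-e^{-\sqrt n}$, the following holds. Every $y$ that is consistent with all $g$ sets, and whose $k$ parts all have size above $2(g+1)\Gamma$, satisfies $d(y,z)\le2(g+1)\Gamma$.*

**Proof.** Divide the labelings into orbits according to their contingency table with $z$. There are at most $(n+1)^{k^2}$ orbits. For an orbit $O$, let $f(b\mid a)$ be the fraction of population $a$ labeled $b$, and put $h=-\sum_i\ln f(y_i\mid z_i)$ for $y\in O$. The usual multinomial estimates give $e^h(n+1)^{-k^2}\le|O|\le e^h$.

*Compression.* Fix the data and one set $S$. For $y\in O$, the sum $-\sum_{i\in R}\ln f(y_i\mid z_i)$ has mean $uh$ and variance at most $n\ln^2n/4$. So it is at most $uh+\sqrt n\ln n$ with probability at least $3/4$. By averaging, a single ordered set $R$ satisfies both this bound and the event in Definition 14 for at least a quarter of the consistent $y\in O$.

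The products $\prod_{i\in R}f(y_i\mid z_i)$ sum to one over $[k]^R$. These labelings thus have at most $e^{uh+\sqrt n\ln n}$ distinct restrictions to $R$. Each restriction determines the classifier, and so has at most $(ek/\delta)^{\delta n}$ admissible extensions. The consistent fraction of $O$ is therefore at most $e^{-(1-u)h+\Gamma}$.

*Symmetry and independence.* The law of $X$ is invariant under permutations within populations. These act transitively on $O$ and respect Definition 14. Hence each $y\in O$ is consistent with $S$ with probability at most $e^{-(1-u)h+\Gamma}$. These events are independent for disjoint sets $S$.

Since $g(1-u)\ge2$, the expected number of $y\in O$ consistent with all $g$ sets is at most $e^{-h+g\Gamma}$. Summing over orbits, with probability at least $1-e^{-\sqrt n}$ no such $y$ has $h>(g+1)\Gamma$.

Finally, choose a most frequent $y$-label in each population. An individual without this label contributes at least $\ln2$ to $h$, so there are at most $2h$ of them. Every part of $y$ is larger than that, so every label is chosen by some population. The choices thus form a permutation, and $d(y,z)\le2h$. ∎

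We now fix the remaining parameters:
$$G=\lceil g/\sigma\rceil,\quad \nu=\min\Big\{\frac\sigma G,\frac1{8B}\Big\},\quad \delta=e^{-\nu\ell},\quad \zeta=\sqrt\delta,\quad T=\Big\lceil\frac{16}{\sigma\nu}\Big\rceil.$$
Here $G,\nu,T$ are constants and $\delta\ge n^{-1/4}$. For large $n$ we have $2(g+1)\Gamma\le\zeta n=o(N)$.

Call $R$ *regular* if $z$ is adequate on it and every population has at least $\varepsilon N/4$ members outside it. By Hoeffding's inequality, $R$ is regular with probability at least $1-e^{-\sqrt n}$, even after one individual has been deleted from the sample.

Form $G$ disjoint sets of $\lfloor K/G\rfloor$ features. The *rough partition* of a sample is any labeling that has all parts of size at least $N/2$ and is consistent with at least $g$ of these sets. It is arbitrary if none exists.

**Lemma 16.** *For the whole sample, or the sample with one specified individual deleted, the rough partition $y$ has $d(y,z)\le\zeta n$ except with probability $e^{-(1-5\sigma-o(1))\ell}$.*

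**Proof.** Suppose $z$ is inconsistent with one of the sets. Then with probability above $1/4$ over $R$, it is adequate and yet the classifier makes more than $\delta n$ mistakes. By Markov's inequality, applied twice, this happens with probability at most
$$4ke^{-c\lfloor K/G\rfloor}/\delta\le e^{-(1-4\sigma-o(1))\ell/G}.$$
These events are independent across the $G$ sets. For $z$ to be ineligible, more than $G-g\ge(1-\sigma)G$ of them must occur, which has probability at most $e^{-(1-5\sigma-o(1))\ell}$. Otherwise an eligible labeling exists, and we apply Lemma 15 to each of the at most $2^G$ choices of $g$ sets. ∎

## 7. Putting Things Together

The scores need not tolerate even a few wrong training labels. We therefore try all small corrections of the rough partition and choose among them by validation. The target error is too small to validate directly, so we validate $T$ independent factors of it.

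**Proof of Theorem 2, upper bound.** Fix an individual $i$. Compute the rough partition $y$ of the other individuals. Draw $R$ among them as in Definition 14, and let $\bar R$ be the rest. Form $T$ disjoint blocks $S_1,\dots,S_T$ of $\lfloor K/T\rfloor$ features, and put $\ell_0=c\lfloor K/T\rfloor$.

*The rule.* A *candidate* consists of an ordered pair $a'\ne b'$ and an adequate labeling $w$ of $R$ with $d(w,y_R)\le\zeta n$. Train on $w$ and put $s=s_{a'b'}$. For each block $t$, let $h_t$ be the function
$$(1-s)\big(1+s\,\mathrm{score}^{S_t}_{a'b'}/\ell_0\big),$$
clipped to $[0,1]$. Its loss for populations $(a,b)$ is
$$\Phi_t=\mathbf E_a\,e^{\ell_0h_t/(1-s)}+\mathbf E_b\,e^{\ell_0(1-h_t)/s}.$$
Here $\mathbf E_a$ averages over a new member of $a$, with the tables and the training data fixed. Both integrands lie in $[1,M]$, where $M=e^{\ell/(\sigma T)}\le\zeta^{-1/8}$.

For each pair of parts of $y$, taken in either order $(a,b)$, estimate $\Phi_t$ by averaging over the members of those parts in $\bar R$. Call the estimate $\hat\Phi_t$, and select the candidate minimizing $\prod_t\hat\Phi_t$. Part $b$ wins the comparison if $\sum_th_t(X_i)\ge(1-s)T$, and part $a$ wins otherwise. Attach $i$ to the part that wins all its comparisons. Any undefined step is resolved arbitrarily.

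*Validation.* Suppose $R$ is regular and $d(y,z)\le\zeta n$, and rename the parts of $y$ to match $z$. Then $w=z_R$ is allowed. Every allowed $w$ satisfies $d(w,z_R)\le2\zeta n$, and there are at most $k!\,(ek/\zeta)^{2\zeta n}=\exp(\zeta n\,e^{o(\ell)})$ such labelings.

Condition only on the tables, $R$ and $X_R$. An average of one of our integrands over the members of a true population in $\bar R$ deviates from its mean by more than $1/4$ with probability at most
$$2e^{-\varepsilon N/(32M^2)}\le\exp(-\zeta^{1/4}n\,e^{-o(\ell)}).$$
Take a union bound over all these labelings, pairs, blocks and populations. Except with probability $e^{-\sqrt n}$, no such deviation occurs. Replacing the true populations by the parts of $y$ changes each average by $O(M\zeta n/N)=o(1)$. Hence $|\hat\Phi_t-\Phi_t|\le1$ for every candidate and block.

Both quantities are at least $2$, so the selected candidate satisfies $\prod_t\Phi_t\le4^T\prod_t\Phi_t^*$. Here $\Phi^*_t$ is the loss of the candidate with $w=z_R$ and $(a',b')=(a,b)$. For that candidate,
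$$e^{\ell_0h_t/(1-s)}\le1+e^{\ell_0+s_{ab}\mathrm{score}^{S_t}_{ab}},\qquad e^{\ell_0(1-h_t)/s}\le1+e^{\ell_0+s_{ba}\mathrm{score}^{S_t}_{ba}}.$$
By (9) and independence of the blocks, $\mathbf E[\prod_t\Phi_t^*\mid R]\le4^T$ for regular $R$.

*The error.* Given the tables, the blocks of $X_i$ are independent of each other and of the selection. Whether $i$ belongs to $a$ or to $b$, Markov's inequality bounds the conditional probability of a wrong comparison by $e^{-\ell_0T}\prod_t\Phi_t$. So the probability that the good events above hold and $i$ is wrongly attached is at most
$$2k\,16^Te^{-\ell_0T}=e^{-(1-3\sigma-o(1))\ell}.$$

To make the labels agree across different $i$, compute the rough partition $y^0$ of the whole sample. Let $\hat z_i$ be the most frequent $y^0$-label in the part to which $i$ was attached. When both rough partitions are accurate, this matches their parts correctly, because $\zeta n=o(N)$. Lemma 16 now gives
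$$\mathbf E\,d(\hat z,z)/n\le e^{-(1-5\sigma-o(1))\ell},$$
uniformly in $z$ and the priors. As $\sigma$ is arbitrary, the upper bound follows. ∎

**Proof of Theorem 2, lower bound.** Assume $C(1+\varepsilon)<\infty$, and choose $a,b,P,Q$ attaining it. Start from a labeling with sizes $N_1,\dots,N_k$. Take a set $S$ of $\lfloor\varepsilon N\rfloor$ members of population $a$, and relabel each as $a$ or $b$ by a fair coin.

Let $\hat z$ be an estimator with worst-case risk $r$. Classify $i\in S$ as $a$ if its $\hat z$-part contains more than half of the members of $a$ outside $S$, and as $b$ otherwise. This makes at most $d(\hat z,z)$ mistakes on $S$. Indeed, if $d(\hat z,z)<(N-|S|)/2$, every correctly placed individual is correctly classified. Otherwise $d(\hat z,z)\ge|S|$.

We can simulate this experiment from $\lfloor(1+\varepsilon)N_c\rfloor$ labeled members of each population $c$, placing a new individual at a uniformly random position of $S$. This gives a test between $a$ and $b$ whose two error probabilities are each at most $2nr/|S|$, for every choice of priors. Error probabilities are continuous and linear in the law of each column. So the same bounds hold under $P^{\otimes K}$ and $Q^{\otimes K}$, and Lemma 13 gives
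$$4nr/|S|\ge e^{-(1+o(1))KC(1+\varepsilon)}.$$
Since $\ln(n/|S|)=o(KC(1+\varepsilon))$, the lower bound follows. ∎

## Appendix A. Proofs of Lemmas 12 and 13

**Proof of Lemma 12.** Fix $a<b$ and a finite $c_0\le C(t)$ with $c<(1-2\sigma)c_0$. Consider the points $(x,y)$ with $x\ge D(\mu\|P)$ and $y\ge D(\mu\|Q)$ for some $\mu$, some $P\in\mathcal P_a(t)$ and some $Q\in\mathcal P_b(t)$. They form a convex set that misses the quadrant $\{x,y<c_0\}$. By separation, some $\lambda\in[0,1]$ has $(1-\lambda)x+\lambda y\ge c_0$ on this set.

Put $s=\sigma+(1-2\sigma)\lambda$. Since $x,y\ge0$, we have $(1-s)x+sy\ge(1-2\sigma)c_0$. Taking $\mu\propto P^{1-s}Q^s$ whenever the supports meet, we get
$$\sum P^{1-s}Q^s\le e^{-(1-2\sigma)c_0}<e^{-c}\qquad\text{for all }P,Q.$$
By pointwise minimization, the left side equals
$$\inf_\varphi\big\{(1-s)\,\mathbf E_Pe^{s\varphi}+s\,\mathbf E_Qe^{-(1-s)\varphi}\big\}.$$
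The expression in braces is continuous, convex in $\varphi$, and affine in $(P,Q)$, which ranges over a compact convex set. Under these conditions, the minimax theorem of Sion (1958) allows the infimum and the maximum to be exchanged.

So one $\varphi$ has $(1-s)\beta_1+s\beta_2<e^{-c}$, where $\beta_1=\max_P\mathbf E_Pe^{s\varphi}$ and $\beta_2=\max_Q\mathbf E_Qe^{-(1-s)\varphi}$. Adding $\ln(\beta_2/\beta_1)$ to $\varphi$ makes both maxima equal to $\beta_1^{1-s}\beta_2^s<e^{-c}$. Take this function as $\varphi_{ab}$, with $s_{ab}=s$. ∎

**Proof of Lemma 13.** Write $C=\mathrm{Ch}(P,Q)$, which we may assume finite, and let $\mu$ attain it. Choose integers $T\to\infty$ with $T=o(\min\{K,KC\})$. Put $g=\lceil K/T\rceil$ and $c_1=gC+1$, so that $Tc_1=(1+o(1))KC$.

Under $\mu^{\otimes g}$, the positive parts of $\ln(\mu^{\otimes g}/P^{\otimes g})$ and $\ln(\mu^{\otimes g}/Q^{\otimes g})$ have means at most $c_1$. With probability at least $1-2T^{-1/4}$, both are at most $c_1T^{1/4}$. Condition on this event in each of $T$ independent blocks. The means remain at most $(1+o(1))c_1$, and each of the two sums over blocks has standard deviation at most $c_1T^{3/4}$.

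By Chebyshev's inequality, both sums are at most $(1+o(1))Tc_1$ on an event of $\mu^{\otimes gT}$-probability at least $2^{-T-1}$. Therefore
$$\sum\min(P^{\otimes gT},Q^{\otimes gT})\ge2^{-T-1}e^{-(1+o(1))KC}.$$
Reducing the number of coordinates from $gT$ to $K$ cannot decrease the left side. ∎

## Appendix B. The Example in Section 1

First let $\phi=1$. Let $\bar p_t$ be the posterior mean frequency of a population after observing $t$ of its members, and let $S_t$ be their number of ones minus their number of zeros. Then
$$\sigma_t^2:=\mathbf E(2\bar p_t-1)^2=F\,\mathbf E\tanh^2\big(S_t\operatorname{artanh}\sqrt F\big),$$
and this is nondecreasing in $t$.

If $NF\to0$, then $\mathbf ES_t^2\sim t$ and $\mathbf ES_t^4=O(t^2)$, so $\sigma_t^2\sim tF^2$ uniformly for $1\le t\le N$. If $NF\to\infty$, then $\sigma_t^2\sim F$ whenever $t/N$ is bounded away from zero.

Let $Q$ be the law of a column and $P_0$ the uniform law on $\{0,1\}^n$. The chain rule and (1) give
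$$J(N)=(\tfrac12+o(1))\,k\sum_{t<N}\sigma_t^2-D(Q\|P_0).$$

To bound the last term, reveal the column in order. By convexity, conditioning also on the past labels can only increase the divergence of each step. When $r$ individuals remain, the predicted frequency is then a weighted average of the populations' posterior means. These are independent and centered at $1/2$. The squared weights have expected sum at most $1/k+1/r$. Bounding divergence by $\chi^2$ gives
$$D(Q\|P_0)\le\sigma_N^2(N+1+\ln n),$$
which is negligible in both regimes. Hence $J(N)\sim kN^2\gamma^2$ if $N\gamma\to0$, and $J(N)\sim n\gamma$ if $N\gamma\to\infty$.

For general $\phi$, let $J_1$ be the value just computed, with the same $F$. Revealing whether a feature is informative adds at most $\ln2$ nats, so $\phi J_1-\ln2\le J(N)\le\phi J_1$. If $N\gamma\to0$ and $kN^2\gamma^2\to\infty$, this gives $J(N)\sim\phi kN^2F^2/4=kN^2\gamma^2/\phi$.
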